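\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\dis}{\textnormal{dis}}

\title[]{Duality and Disjoint Repair Groups for Codes with Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Several of the strongest bounds for locally recoverable codes assume that the repair groups are disjoint. We remove this assumption for every field size $q$ and every locality $r\ge2$, in explicit parameter ranges. Using a new MacWilliams-type inequality, we determine the list-decoding capacity of linear codes with locality $r$ and arbitrary recovery sets, for all radii up to a threshold that tends to $1/2$ as $r$ grows. For the same radii, the sphere-packing and Elias-type bounds known for disjoint groups hold for all linear codes with locality. We also prove that overlapping recovery sets do not improve the optimal asymptotic rate at relative distance $\delta$, for linear or for unrestricted codes, whenever that rate exceeds $(1-\delta)(2r-1)/(2r+1)$. This covers all small $\delta$ over any field, and any fixed $\delta<1$ over all large fields.
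\end{abstract}

\maketitle

\section{Introduction}

A code has locality $r$ if each symbol of a codeword is a function of at most $r$ other symbols~\cite{GHSY}. Such locally recoverable codes (LRC) let a storage system rebuild a lost server cheaply. The simplest way to obtain locality is to cut the coordinates into disjoint groups of size $r+1$ and to impose one parity check on each group. The definition allows much more, since the recovery sets may overlap in any pattern.

It is a basic question whether this freedom leads to better codes. The LP bound of~\cite{HTB,ABHMT} and the Johnson-type bound of~\cite{MG} require disjoint groups. Gruica, Jany and Ravagnani~\cite{GJR,GJR2} developed a duality theory that gives an LP bound without this requirement, and they observe that their bound cannot be compared with the earlier one~\cite[Remark~4.5]{GJR}. Further finite-length programs appear in~\cite{LWX,KX}. In the asymptotic setting, Roth~\cite{Roth} proved sphere-packing and Elias-type bounds for disjoint groups, along with weaker versions for overlapping groups. Following~\cite{WZL}, the latter are obtained by shortening on all coordinates where groups meet, a step that can consume a fraction $r/(r+2)$ of the length.

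In this paper we prove that overlaps bring no asymptotic gain, in two senses and within the ranges described below.

Our first result concerns Hamming balls. Let $R_0(p)$ be the Gilbert--Varshamov function for locality $r$ from~\cite{CM,TBF}. We show that every linear code with locality $r$ has at least a fraction $q^{-nR_0(p)-o(n)}$ of its words in some ball of radius $pn$, provided that $p$ is at most an explicit threshold $p_q(r)$; see Theorem~\ref{thm:ball}. For binary codes,
\[
p_2(r)=\frac12-\frac{\sqrt{2r+1}}{2(r+1)}.
\]
No threshold is needed if every repair group has two coordinates of its own. Disjoint parity checks attain the exponent, so the list-decoding capacity of linear codes with locality $r$ is exactly $R_0(p)$ for $p\le p_q(r)$. At these radii Roth's sphere-packing and Elias-type bounds extend to overlapping groups with no loss.

The proof rests on duality. Locality produces many light dual codewords, and they contribute positively to the MacWilliams identities. The difficulty is that heavier dual codewords can cancel this contribution. Theorem~\ref{thm:duality}, which holds for every linear code, says that such a cancellation forces a surplus of codewords at a smaller weight. We then use the refined weight distribution of~\cite{GJR} to carry the surplus back to weight $pn$.

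Our second result concerns the optimal rate at relative distance $\delta$, which is not known. Theorem~\ref{thm:equiv} shows that it is the same with and without disjoint groups whenever it exceeds $(1-\delta)(2r-1)/(2r+1)$. This proof is elementary, and it also applies to nonlinear codes with arbitrary recovery functions.

Neither result covers all parameters. The remaining low-rate range is discussed in Section~\ref{sec:future}.

\section{Preliminaries}

We fix a prime power $q$ and an integer $r\ge2$, and we let
\[
m=r+1,\qquad \rho=\frac{2r-1}{2r+1}.
\]
Logarithms are in base $q$ unless indicated, $H$ is the $q$-ary entropy function, and $v_j=\binom nj(q-1)^j=q^{nH(j/n)+o(n)}$. Error terms may depend on $q$, $r$ and other fixed real parameters, but not on the code.

A \emph{code} is a non-empty subset $\mC\subseteq\F_q^n$, and its \emph{rate} is $(\log|\mC|)/n$. We write $\mC\le\F_q^n$ if $\mC$ is linear, and $\pi_S$ for the projection on a set $S$ of coordinates. The number of codewords of weight $j$ is $W_j(\mC)$. As in~\cite{GJR}, $W_j^i(\mC)$ counts those among them that are non-zero in coordinate $i$.

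\begin{definition}
A code $\mC\subseteq\F_q^n$ has \emph{locality} $r$ if every coordinate $i$ has a \emph{recovery set} $S_i\not\ni i$ of size at most $r$, meaning that $\pi_{S_i}(x)$ determines $x_i$ for $x\in\mC$. It has \emph{disjoint repair groups} if the coordinates can be partitioned into groups of size $m$, each containing a recovery set for each of its elements. It is \emph{linearly recoverable} if it is contained in a linear code with locality $r$.
\end{definition}

A linear code has locality $r$ if and only if the supports of its dual codewords of weight at most $m$ cover all coordinates; see~\cite[Lemma~3.1]{GJR}.

The weight enumerator of the $[m,r,2]$ parity-check code is
\[
A(z)=\frac1q\Big((1+(q-1)z)^m+(q-1)(1-z)^m\Big).
\]
For $0<p\le1$ we let
\begin{equation}\label{eq:R0}
R_0(p)=\max_{0<z\le1}\Big\{\frac rm-\frac{\log A(z)}m+p\log z\Big\}.
\end{equation}
This function is convex and continuous, tends to $r/m$ as $p\to0$, and vanishes for $p\ge1-1/q$. For $p<1-1/q$ the maximum is attained at the unique $z\in(0,1)$ with $zA'(z)=mpA(z)$. The Gilbert--Varshamov bound with locality reads as follows; see~\cite[Theorem~2]{CM} and~\cite[Theorem~B]{TBF}.

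\begin{theorem}\label{thm:GV}
For $0<\delta<1-1/q$ there is a sequence of linear codes with disjoint repair groups, asymptotic relative distance at least $\delta$, and asymptotic rate at least $R_0(\delta)$.
\end{theorem}

We conclude by defining our threshold. For $0<\sigma<1$ let
\begin{equation}\label{eq:y}
y(\sigma)=\sqrt{\frac{\sigma}{(q-1)(1-\sigma)}},\qquad\text{so that}\qquad \log\frac1{y(\sigma)}=\frac{H'(\sigma)}2.
\end{equation}
Let
\begin{equation}\label{eq:kappa}
\kappa(z)=\frac{z(1+(q-1)z)}{1+(q-1)z^3}=1-\frac{(1-z)(1-(q-1)z^2)}{1+(q-1)z^3}.
\end{equation}
The second expression shows that $\kappa(y(p))$ increases from $0$ to $1$ as $p$ goes from $0$ to $1/2$.

\begin{notation}
We denote by $p_q(r)$ the unique $p\in(0,1/2)$ with $\kappa(y(p))=r/(r+2)$.
\end{notation}

Thus $p_q(r)\to1/2$ as $r\to\infty$. For $q=2$ the equation becomes $2\sqrt{p(1-p)}=r/m$, which gives the formula in the introduction. Table~\ref{tab} lists some values.

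\begin{table}[h]
\caption{The threshold $p_q(r)$, rounded down}\label{tab}
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
$r$&$q=2$&$q=3$&$q=4$&$q\to\infty$\\\hline\hline
2&0.127&0.173&0.198&0.333\\\hline
3&0.169&0.222&0.250&0.375\\\hline
4&0.200&0.257&0.285&0.400\\\hline
12&0.307&0.370&0.394&0.461\\\hline
\end{tabular}
\end{table}

\section{A Duality Inequality for Codes with Locality}

In this section we count the light words of the space defined by a family of local checks. We start with an inequality that does not involve locality.

\subsection{A One-Sided MacWilliams Inequality}
Let $K_j(w)$ be the coefficient of $z^j$ in $(1+(q-1)z)^{n-w}(1-z)^w$. We need the MacWilliams identities, the orthogonality relation, and the three-term recurrence~\cite{MS}. For $\mU\le\F_q^n$, and with $K_{-1}=0$, they read
\begin{gather}
|\mU^\perp|\,W_j(\mU)=\sum_wW_w(\mU^\perp)K_j(w),\label{eq:mw}\\
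\sum_wv_wK_j(w)^2=q^nv_j,\label{eq:orth}\\
(i+1)K_{i+1}(w)=c_iK_i(w)-(q-1)(n+1-i)K_{i-1}(w),\label{eq:rec}
\end{gather}
where $c_i=(q-1)n-(q-2)i-qw$. We let $\hK_j(w)=K_j(w)/\sqrt{v_j}$.

We first describe a range in which $K_j(w)$ is positive. For $0<\omega<1$ and $-1/(q-1)<z<1$, let
\[
F_\omega(z)=(1+(q-1)z)^{1-\omega}(1-z)^\omega,\qquad \theta(z)=\frac{1-z}{1+(q-1)z},
\]
\[
\tau_\omega(z)=\frac{zF_\omega'(z)}{F_\omega(z)}=\frac{(1-\omega)(q-1)z}{1+(q-1)z}-\frac{\omega z}{1-z}.
\]
The function $\theta$ decreases from $\infty$ to $0$. Hence there is a unique $z_\omega^*$, possibly negative, with
\begin{equation}\label{eq:star}
(q-1)\theta(z_\omega^*)^2=\frac\omega{1-\omega}.
\end{equation}
The derivative of $\tau_\omega$ is positive to the left of $z_\omega^*$ and negative to its right. Therefore, as $z$ moves from $0$ to $z_\omega^*$, the value $\tau_\omega(z)$ increases from $0$ to $\tau_\omega^*:=\tau_\omega(z_\omega^*)$. We denote the inverse function by $z_\omega(\sigma)$, for $0\le\sigma\le\tau_\omega^*$. Note that $|z_\omega(\sigma)|$ is increasing and smaller than $1$.

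Clearing denominators shows that $z=z_\omega(\sigma)$ satisfies
\begin{equation}\label{eq:quad}
(q-1)(1-\sigma)z^2-c(\sigma,\omega)z+\sigma=0,\qquad c(\sigma,\omega)=q-1-(q-2)\sigma-q\omega.
\end{equation}
For $\sigma=\tau_\omega^*>0$ the root is double, so $\tau_\omega^*<1$ and $|z_\omega^*|=y(\tau_\omega^*)$. Since $|c(\sigma,\omega)|\le q$, we also have $|z_\omega(\sigma)|\ge\sigma/q$. For $0<\tau\le\tau_\omega^*$ we define
\begin{equation}\label{eq:E}
E_\omega(\tau)=\int_0^\tau\log\frac{y(\sigma)}{|z_\omega(\sigma)|}\,d\sigma
=\log F_\omega(z_\omega(\tau))-\tau\log|z_\omega(\tau)|-\frac{H(\tau)}2,
\end{equation}
and we set $E_\omega(0)=0$. The second equality follows from~\eqref{eq:y} and integration by parts.

\begin{notation}
Let $N=n+2$. To a weight $0\le w\le n$ we associate $\omega=(w+1)/N$. The pair $(j,w)$ is \emph{regular} if $j$ is even and $j/N\le\tau_\omega^*$.
\end{notation}

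Estimates like the following go back to~\cite{MRRW,KL}. We include a proof because we need them uniformly in $w$.

\begin{lemma}\label{lem:K}
The following hold, uniformly for $0\le j,w\le n$.
\begin{enumerate}
\item $E_\omega(\tau_\omega^*)=(1-H(\omega))/2$, and $|\hK_j(w)|\le q^{nE_\omega(\tau_\omega^*)+o(n)}$.
\item If $(j,w)$ is regular, then $\hK_j(w)\ge q^{nE_\omega(j/N)-o(n)}>0$.
\item For all $\varepsilon,\eta>0$ there is $s\in(0,\eta/2)$ such that $E_\omega'\le\varepsilon/2$ on $[\tau_\omega^*-s,\tau_\omega^*]$ whenever $\eta\le\tau_\omega^*\le1-1/q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $z_\omega^*=0$, then $\omega=1-1/q$ and both sides of the equality vanish. Otherwise let $z=z_\omega^*$ and $\tau=\tau_\omega^*$. We have
\[
(1+(q-1)z)^2+(q-1)(1-z)^2=q(1+(q-1)z^2)=\frac q{1-\tau}.
\]
By~\eqref{eq:star}, the two summands on the left are in the ratio $(1-\omega):\omega$. Hence $F_\omega(z)^2=q^{1-H(\omega)}/(1-\tau)$. Substituting this and $|z|=y(\tau)$ in~\eqref{eq:E} gives the equality. The inequality follows from $\hK_j(w)^2\le q^n/v_w$, which is a consequence of~\eqref{eq:orth}.

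(2) We may assume $j>0$. Let $e=\pm1$ be the sign of $z_\omega^*$, and let $X_i=e^iK_i(w)$ and $\zeta_i=|z_\omega(i/N)|$. For $i<j$, equation~\eqref{eq:quad} at $\sigma=(i+1)/N$ says that
\[
ec_i=(i+1)/\zeta_{i+1}+(q-1)(n+1-i)\zeta_{i+1}.
\]
So~\eqref{eq:rec} becomes
\[
(i+1)\big(X_{i+1}-X_i/\zeta_{i+1}\big)=(q-1)(n+1-i)\big(\zeta_{i+1}X_i-X_{i-1}\big).
\]
Since $X_{-1}=0$, $X_0=1$ and the $\zeta_i$ increase, induction gives $X_{i+1}\ge X_i/\zeta_{i+1}>0$. As $j$ is even,
\[
\log K_j(w)\ge\sum_{i=1}^j\log\frac1{\zeta_i}\ge N\int_{1/N}^{j/N}\log\frac1{|z_\omega(\sigma)|}\,d\sigma.
\]
Because $|z_\omega(\sigma)|\ge\sigma/q$, starting the integral at $0$ changes the last expression by $O(\log n)$. Subtracting $\frac12\log v_j$ gives the claim.

(3) Let $u=y(\sigma)/|z_\omega(\sigma)|$, so that $E_\omega'(\sigma)=\log u$. By~\eqref{eq:quad},
\[
u+u^{-1}=\frac{|c(\sigma,\omega)|}{\sqrt{(q-1)\sigma(1-\sigma)}}.
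\]
The right-hand side is uniformly continuous on $[\eta/2,1-1/q]\times[0,1]$, and it equals $2$ at $\sigma=\tau_\omega^*$.
\end{proof}

The next result allows us to drop all non-regular terms from~\eqref{eq:mw}, at the price of passing to a smaller weight.

\begin{theorem}\label{thm:duality}
Let $\mU\le\F_q^n$ and let $0\le J\le(1-1/q)n$ be even. Then
\[
\max_{j\le J}\frac{W_j(\mU)}{\sqrt{v_j}}\ \ge\ \frac{q^{-o(n)}}{|\mU^\perp|}\sum_{w:\ (J,w)\text{ regular}}W_w(\mU^\perp)\,\hK_J(w).
\]
\end{theorem}

\begin{proof}
For even $j$ let
\[
T_j=\sum_wW_w(\mU^\perp)\hK_j(w)=|\mU^\perp|\frac{W_j(\mU)}{\sqrt{v_j}},
\]
and let $T_j^+$ be the part of the sum in which $(j,w)$ is regular. All terms of $T_j^+$ are non-negative. Fix $\varepsilon>0$. It suffices to show that, for large $n$, some even $j\le J$ has $T_j\ge q^{-3\varepsilon n}T_J^+$.

Choose $\eta\in(0,1/2)$ with $\int_0^\eta\log(q/\sigma)\,d\sigma\le\varepsilon$, and take $s$ from Lemma~\ref{lem:K}(3). Let $j$ maximize $q^{-\varepsilon j}T_j^+$ over the even $j\le J$. Then
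\begin{equation}\label{eq:max}
T_j^+\ge q^{-\varepsilon n}T_J^+,\qquad T_i^+\le q^{-\varepsilon(j-i)}T_j^+\quad\text{for even }i\le j.
\end{equation}
If $T_j^+\le q^{2\varepsilon n}|\mU^\perp|$ we are done, because $T_0=|\mU^\perp|$. Assume the opposite. We bound the non-regular terms of $T_j$, which are those with $\tau_\omega^*<j/N$.

If $\tau_\omega^*<\eta$, then $E_\omega(\tau_\omega^*)\le\varepsilon$ by the choice of $\eta$. By Lemma~\ref{lem:K}(1), the absolute values of these terms sum to at most $q^{\varepsilon n+o(n)}|\mU^\perp|=o(T_j^+)$.

If $\eta\le\tau_\omega^*<j/N$, choose an even $i$ with $\tau_\omega^*-s\le i/N\le\tau_\omega^*-s/2$. The pair $(i,w)$ is regular, and the three parts of Lemma~\ref{lem:K} give
\[
|\hK_j(w)|\le q^{\varepsilon(j-i)/2+o(n)}\hK_i(w).
\]
Using~\eqref{eq:max} and $j-i\ge sn/2$, we obtain
\[
W_w(\mU^\perp)|\hK_j(w)|\le q^{\varepsilon(j-i)/2+o(n)}T_i^+\le q^{-\varepsilon sn/4+o(n)}T_j^+.
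\]
There are at most $n+1$ such terms. Hence $T_j\ge T_j^+/2$ for large $n$, and we conclude by~\eqref{eq:max}.
\end{proof}

\subsection{Light Words in the Ambient Space}
We now bring in locality. A coordinate is \emph{private} to a member of a family of vectors if it lies in the support of that member and of no other.

\begin{definition}
A \emph{local family} is a set of $t=\lfloor n/m\rfloor$ vectors of $\F_q^n$, called \emph{checks}, each of which has weight at most $m$ and a private coordinate. It is \emph{ample} if every check has at least two private coordinates. Its \emph{ambient space} $\mU$ is the dual of its span.
\end{definition}

The checks are linearly independent, so $\dim\mU=n-t$. We write $B(\ell)$ for the number of words of $\mU$ of weight at most $\ell$.

\begin{corollary}\label{cor:dual}
Let $\mU$ be the ambient space of a local family and let $0<p<1-1/q$. There is $j\le pn$ with
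\[
\log\frac{W_j(\mU)}{|\mU|}\ge-nR_0(p)-\frac n2\big(H(p)-H(j/n)\big)-o(n).
\]
\end{corollary}

\begin{proof}
Let $z\in(0,1)$ attain the maximum in~\eqref{eq:R0}. Define $\gamma\in(0,1-1/q)$ by $\gamma/(1-\gamma)=(q-1)\theta(z)^m$. Direct substitution gives
\begin{equation}\label{eq:saddle}
\tau_\gamma(z)=\frac{zA'(z)}{mA(z)}=p,\qquad H(\gamma)+m\log F_\gamma(z)=1+\log A(z).
\end{equation}
Since $\theta(z)^m<\theta(z)^2$, equation~\eqref{eq:star} yields $z<z_\gamma^*$. Thus $p<\tau_\gamma^*$ and $z_\gamma(p)=z$.

Consider the linear combinations of the checks with exactly $a=\lfloor\gamma t\rfloor-1$ non-zero coefficients. There are $\binom ta(q-1)^a=q^{nH(\gamma)/m-o(n)}$ of them. Each has weight $w\le ma$, and so $\omega\le\gamma$.

For $\omega\le\gamma$ we have $z_\omega^*\ge z_\gamma^*$, and $\tau_\omega\ge\tau_\gamma$ on $(0,1)$. It follows that $\tau_\omega^*>p$, and that $z_\omega\le z_\gamma$ and $E_\omega\ge E_\gamma$ on $[0,p]$. Let $J$ be the largest even integer not exceeding $pn$. By Lemma~\ref{lem:K}(2), \eqref{eq:E} and~\eqref{eq:saddle}, the logarithm of the sum in Theorem~\ref{thm:duality} is at least
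\[
n\Big(\frac{H(\gamma)}m+E_\gamma(p)\Big)-o(n)=n\Big(1-R_0(p)-\frac{H(p)}2\Big)-o(n).
\]
The result follows because $|\mU||\mU^\perp|=q^n$.
\end{proof}

To recover the term lost in Corollary~\ref{cor:dual}, we show that $B(\ell)$ grows at least as fast as $\sqrt{v_\ell}$. We bound the refined weight distribution one coordinate at a time, by resampling a few entries of a random word. This device is familiar from the occupancy method~\cite{DJPR}.

\begin{lemma}\label{lem:growth}
Let $0<\eta<\alpha<1-1/q$ and consider a local family. Suppose that $\alpha\le p_q(r)$ or that the family is ample. For all integers $0\le\ell'\le\ell\le(\alpha-\eta)n$ we have
\[
\log B(\ell)\ge\log B(\ell')+(\ell-\ell')\log\frac1{y(\alpha)}-O(1).
\]
\end{lemma}

\begin{proof}
Let $z=y(\alpha)<1$ and
\[
a_j=\frac{(q-1)z^j}{1+(q-1)z^j},\qquad \Delta_j=a_j-a_{j+1}=\frac{(1-z)a_j}{1+(q-1)z^{j+1}}.
\]
Note that $a_2=\alpha$. Let $D_i$ be the number of checks whose support contains $i$. We call $i$ \emph{shared} if $D_i\ge2$.

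We say that a subspace $\Lambda\le\mU$ \emph{certifies} a number $\beta$ at coordinate $i$ if, on every coset of $\Lambda$, the distribution proportional to $z^{\wt(x)}$ gives probability at least $\beta$ to the event $x_i\ne0$. If $g\in\mU$ has weight at most $j$ and $g_i\ne0$, then $\langle g\rangle$ certifies $a_j$ at $i$. Indeed, each coset has exactly one word with $x_i=0$, and the other $q-1$ words are heavier by at most $j$. The following numbers are therefore certified.
\begin{itemize}
\item If $D_i=0$, the unit vector certifies $a_1$.
\item If $i$ is private to a check with a second private coordinate, a word supported on these two coordinates certifies $a_2$.
\item If $i$ is shared, some word of $\mU$ has support consisting of $i$ and one private coordinate from each check through $i$. It certifies $a_{D_i+1}$ at all these coordinates.
\end{itemize}
We first find certified numbers $\beta_i\in[0,1]$ with
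\begin{equation}\label{eq:beta}
\sum_{i=1}^n\beta_i\ge\alpha n.
\end{equation}

\emph{Case 1: the family is ample.} For shared $i$ we use a larger subspace. Choose two private coordinates in each check through $i$, and let $\Lambda$ consist of the words of $\mU$ supported on $i$ and these pairs. Within a coset, the value of $x_i$ prescribes one linear combination of each pair. Summing $z^{\wt}$ over the solutions for one pair gives $1+(q-1)z^2$ if the prescribed value is zero, and $2z+(q-2)z^2$ otherwise. The ratio of the second sum to the first is
\[
\zeta=1-\frac{(1-z)^2}{1+(q-1)z^2}.
\]
Hence the odds of $x_i\ne0$ are at least $(q-1)z\zeta^{D_i}$, and its probability is at least
\[
\zeta^{D_i}a_1\ge a_1-D_i(1-\zeta)a_1\ge a_1-D_i\Delta_1.
\]
The last expression is also certified when $D_i\le1$. We take $\beta_i=\max\{0,a_1-D_i\Delta_1\}$. Since $\sum_iD_i\le mt\le n$, inequality~\eqref{eq:beta} follows.

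\emph{Case 2: $\alpha\le p_q(r)$.} Let $\beta_i$ be the largest number that the above list certifies at $i$, or $0$ if there is none. View each check as having $m$ slots, which are filled by its support or left empty. Let $e$ be the total number of empty slots. Since $mt\le n$, at least $e+\sum_{i\text{ shared}}(D_i-1)$ coordinates lie in no check. Each of them has $\beta_i-\alpha=\Delta_1$.

A shared coordinate has deficit $\alpha-\beta_i=a_2-a_{D_i+1}$. The only other deficits occur at a coordinate that is the sole private coordinate of its check. Such a deficit is at most $a_2$, and at most $a_2-a_{D_i+1}$ for each shared $i$ in the check. We average these estimates over the other $r$ slots of the check, which are empty or shared. Altogether,
\begin{equation}\label{eq:account}
\sum_i(\beta_i-\alpha)\ge e\Big(\Delta_1-\frac{a_2}r\Big)+\sum_{i\text{ shared}}\Big((D_i-1)\Delta_1-\Big(1+\frac{D_i}r\Big)(a_2-a_{D_i+1})\Big).
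\end{equation}
Let $\lambda=r/(r+2)$. For $j\ge1$, the assumption on $\alpha$ gives
\[
\frac{\Delta_{j+1}}{\Delta_j}=\frac{z(1+(q-1)z^j)}{1+(q-1)z^{j+2}}\le\kappa(z)\le\lambda.
\]
Summing a geometric series, we get $a_2-a_{D+1}\le\frac r2(1-\lambda^{D-1})\Delta_1$ and $a_2\le\frac r2\Delta_1$. All terms on the right of~\eqref{eq:account} are thus non-negative, provided that
\[
\lambda^{D-1}\ge\frac{r+2-D}{r+D}\qquad\text{for all }D\ge1.
\]
This is clear for $D=1$ and for $D\ge r+2$. In between, it follows by induction from
\[
r(r+2-D)(r+1+D)-(r+2)(r+1-D)(r+D)=2D(D-1)\ge0.
\]
So~\eqref{eq:beta} holds in this case as well.

\emph{Conclusion.} In both cases there is a constant $M$, independent of $n$ and of the family, such that every $\beta_i>\eta/2$ is certified by a subspace supported on at most $M$ coordinates. Draw $x$ from the words of $\mU$ of weight at most $\ell$, with probability $z^{\wt(x)}/Z$, where $Z$ is the normalizing constant. Let $\xi=\Pr(\wt(x)>\ell-M)$.

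A coset of such a subspace that contains a word of weight at most $\ell-M$ consists entirely of words of weight at most $\ell$. Conditioning on the coset of $x$, we find
\[
\frac1Z\sum_{j\le\ell}W_j^i(\mU)z^j=\Pr(x_i\ne0)\ge\beta_i-\frac\eta2-\xi\qquad\text{for all }i.
\]
We sum over $i$, using $\sum_iW_j^i(\mU)=jW_j(\mU)$; see~\cite[Lemma~3.4]{GJR}. By~\eqref{eq:beta} this gives $\ell\ge(\alpha-\eta/2-\xi)n$, and so $\xi\ge\eta/2$. Finally,
\[
B(\ell')z^{\ell'}\le Z\le\frac2\eta\,\xi Z\le\frac2\eta\,B(\ell)z^{\ell-M}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:light}
Let $\mU$ be the ambient space of a local family and let $0<p<1-1/q$. If $p\le p_q(r)$ or the family is ample, then
\[
B(pn)\ge|\mU|\,q^{-nR_0(p)-o(n)}.
\]
\end{theorem}

\begin{proof}
Take $j$ from Corollary~\ref{cor:dual}. Fix a large integer $b$ and let $\eta=p/b$. For $1\le a<b$, apply Lemma~\ref{lem:growth} with $\alpha=(a+1)\eta$ to the radii between $(a-1)\eta n$ and $a\eta n$. The function $\log(1/y)$ is positive and decreasing on $(0,p]$. Chaining the estimates from radius $j$ onward therefore gives
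\begin{align*}
\log B(pn)-\log B(j)&\ge n\int_{\min\{p,\,j/n+2\eta\}}^p\log\frac1{y(\sigma)}\,d\sigma-O(1)\\
&\ge\frac n2\big(H(p)-H(j/n)-H(2\eta)\big)-O(1),
\end{align*}
where we used~\eqref{eq:y} and the concavity of $H$. We combine this with Corollary~\ref{cor:dual}, and let first $n$ and then $b$ tend to infinity.
\end{proof}

\section{A Reduction to Disjoint Repair Groups}

This section does not depend on the previous one. Shortening on unions of repair groups is a standard technique~\cite{GHSY,FY,CM}. We apply it only where groups are too small or overlap, and we then restore the relative distance by puncturing.

\begin{lemma}\label{lem:short}
Let $\mC\subseteq\F_q^n$ have locality $r$ and let $0<s\le n$. There are a set $I$ of $n'$ coordinates and a subcode $\mC'$, constant outside $I$, such that
\[
\log|\mC'|\ge\log|\mC|-\rho(n-n')
\]
and one of the following holds:
\begin{enumerate}
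\item $s-2r-1\le n'<s$;
\item $n'\ge s$ and $\pi_I(\mC')$ has disjoint repair groups.
\end{enumerate}
If $\mC$ is linear, then $\mC'$ can be chosen linear and so that each group in (2) is the support of a dual codeword of $\pi_I(\mC')$.
\end{lemma}

\begin{proof}
Choose recovery sets $S_i$ of minimum size and let $G_i=S_i\cup\{i\}$. We look for a set $G$ with $1\le|G|\le2r+1$ and $|\pi_G(\mC)|\le q^{\rho|G|}$.

If some $G_i$ has size at most $r$, then $G=G_i$ works, since $(r-1)/r\le\rho$. If there are $i\ne j$ with $G_i\cap G_j\ne\emptyset$ and $j\notin S_i$, let $G=G_i\cup G_j$. The entries in $G\setminus\{i,j\}$ determine first $x_i$ and then $x_j$. This set works too, because $|G|\le2r+1$ implies $|G|-2\le\rho|G|$.

Suppose that neither case occurs. Then all $G_i$ have size $m$, and $G_i\cap G_j\ne\emptyset$ implies $j\in G_i$ and $i\in G_j$. The relation $j\in G_i$ is then reflexive, symmetric and transitive, so the $G_i$ are disjoint repair groups. For a linear code, the minimality of $S_i$ makes $G_i$ the support of a dual codeword.

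If a set $G$ was found, we keep the codewords with the most frequent projection on $G$ and delete these coordinates. In the linear case we use the zero projection. The new code has locality $r$, and $\log|\mC|$ has dropped by at most $\rho|G|$. We repeat until (1) or (2) holds.
\end{proof}

\begin{remark}
Let $k^{\dis}(n',d)$ be an upper bound on $\log|\mC|$ for codes of length $n'$ and distance at least $d$ with disjoint repair groups, such as the LP bound of~\cite{HTB}. By Lemma~\ref{lem:short}, every code of length $n$ with locality $r$ and distance $d$ satisfies
\[
\log|\mC|\le\max\Big\{\rho(n-d+2r+1),\ \max_{d\le n'\le n,\ m\mid n'}\big(\rho(n-n')+k^{\dis}(n',d)\big)\Big\}.
\]
This requires neither disjointness nor $m\mid n$, the two restrictions noted in~\cite[Remark~4.5]{GJR}.
\end{remark}

Let $R(\delta)$ be the supremum of the asymptotic rates of sequences of codes with locality $r$ and asymptotic relative distance at least $\delta$. Let $R^{\dis}(\delta)$ be the same quantity for codes with disjoint repair groups. The next result holds when both are defined using all codes, and also when both are defined using linear codes.

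\begin{theorem}\label{thm:equiv}
Let $0<\delta<1$. If $R(\delta)>\rho(1-\delta)$, then $R(\delta)=R^{\dis}(\delta)$.
\end{theorem}

\begin{proof}
Clearly $R^{\dis}(\delta)\le R(\delta)$. Take a sequence of codes with locality $r$, size $q^k$ and distance at least $d$, where $d/n\to\delta$ and $k/n\to R>\rho(1-\delta)$. Apply Lemma~\ref{lem:short} with $s=d$. In case (1) the subcode is a single word, so $k\le\rho(n-d)+O(1)$. This fails for large $n$, and hence case (2) holds.

Let $k'=\log|\mC'|$. For large $n$ we have $\rho<k/(n-d)$, and therefore
\[
k'\ge k-\rho(n-n')\ge\frac{k(n'-d)}{n-d}=\frac kn\,n^*,\qquad\text{where } n^*=\frac{n(n'-d)}{n-d}\le n'.
\]
By the Singleton Bound, $n'-d+1\ge k'\ge k-\rho(n-d)$. Thus $n^*\to\infty$.

Now delete whole groups from $\pi_I(\mC')$ until its length $n''$ satisfies $n^*\le n''<n^*+m$. Any two codewords remain at distance at least
\[
d-(n'-n'')=n''-n^*\Big(1-\frac dn\Big)\ge\frac dn\,n''>0.
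\]
The resulting code has disjoint repair groups, relative distance at least $d/n$, and rate $k'/n''\ge k/n-o(1)$. It is linear if $\mC$ is. Hence $R^{\dis}(\delta)\ge R$.
\end{proof}

\begin{remark}\label{rem:range}
By Theorem~\ref{thm:GV}, the hypothesis holds if $R_0(\delta)>\rho(1-\delta)$. Since
\[
\frac rm-\rho=\frac1{(r+1)(2r+1)}>0,
\]
this is true over every field for all small $\delta$. It is also true whenever
\[
(1-\delta)\log_2q>(r+1)(2r+1).
\]
Indeed, the parity-check code has at most $\binom mwq^{w-1}$ words of weight $w\ge1$. Hence $A(q^{-r/m})\le2^m$, and~\eqref{eq:R0} gives $R_0(\delta)\ge\frac rm(1-\delta)-1/\log_2q$.
\end{remark}

\section{Applications}

We now turn Theorem~\ref{thm:light} into bounds for codes with arbitrary recovery sets. We call a radius $p\in(0,1-1/q)$ \emph{admissible} if
\[
p\le p_q(r)\qquad\text{or}\qquad R_0(p)\ge\rho(1-p).
\]
By Remark~\ref{rem:range}, any fixed $p\in(0,1)$ is admissible once $q$ is large in terms of $p$ and $r$.

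\begin{theorem}\label{thm:ball}
Let $\mC$ be contained in a linear code $\mV\le\F_q^n$ with locality $r$, and let $p$ be admissible. Then some ball of radius $pn$ contains at least
\[
|\mC|\,q^{-nR_0(p)-o(n)}
\]
words of $\mC$. The same holds for every $p\in(0,1-1/q)$ if the coordinates are covered by a family of words of $\mV^\perp$ of weight at most $m$, each with at least two private coordinates.
\end{theorem}

\begin{proof}
Suppose that $p\le p_q(r)$. Take a minimal family of words of $\mV^\perp$ of weight at most $m$ whose supports cover all coordinates. It has at least $n/m$ members, and each has a private coordinate by minimality. Any $\lfloor n/m\rfloor$ of them form a local family, whose ambient space $\mU$ contains $\mC$. The ball of radius $pn$ around a uniformly random word of $\mU$ contains $|\mC|B(pn)/|\mU|$ codewords on average, and Theorem~\ref{thm:light} applies. The same argument, with an ample family, proves the last assertion.

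Now suppose that $R_0(p)\ge\rho(1-p)$. Apply Lemma~\ref{lem:short} to $\mV$ with $s=pn$. Some coset of the resulting subcode contains at least $|\mC|q^{-\rho(n-n')}$ words of $\mC$. In case (1) this coset lies in a ball of radius $pn$, and $\rho(n-n')\le nR_0(p)+O(1)$.

In case (2) we apply the last assertion to the shortened code, with relative radius $pn/n'\in[p,1]$. The estimate is uniform in this radius, because $R_0$ is continuous and the radius can be rounded down to a finite grid in $(0,1-1/q)$. We get a ball with at least $|\mC|q^{-f(n')-o(n)}$ codewords, where
\[
f(n')=\rho(n-n')+n'R_0(pn/n').
\]
By~\eqref{eq:R0}, $f$ is convex on $[pn,n]$. Its values at the endpoints are $\rho(1-p)n$ and $nR_0(p)$, so $f(n')\le nR_0(p)$.
\end{proof}

\subsection{The List-Decoding Capacity}
A code is \emph{$(p,L)$-list decodable} if every ball of radius $pn$ contains at most $L$ codewords. A shortening bound for list-decodable codes with locality was given in~\cite{CM}. At admissible radii we obtain the exact capacity.

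\begin{corollary}\label{cor:list}
Let $p$ be admissible and let $0<\varepsilon<R_0(p)$.
\begin{enumerate}
\item If a linearly recoverable code of rate at least $R_0(p)+\varepsilon$ is $(p,L)$-list decodable, then $L\ge q^{\varepsilon n-o(n)}$.
\item For $m\mid n$, there are $(p,q^{1/\varepsilon})$-list decodable linear codes with disjoint repair groups and rate $R_0(p)-\varepsilon-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Theorem~\ref{thm:ball}. Part (2) is the usual random coding argument~\cite{ZP}. Let $\mU$ be the product of $n/m$ parity-check codes of length $m$. A non-trivial coset of the parity-check code has weight enumerator
\[
\frac1q\big((1+(q-1)z)^m-(1-z)^m\big)\le A(z)\qquad\text{for }0<z\le1.
\]
Hence every ball of radius $pn$ contains at most $\min_zA(z)^{n/m}z^{-pn}=|\mU|q^{-nR_0(p)}$ words of $\mU$.

Take a uniformly random linear map $\F_q^k\to\mU$, where $k=\lfloor n(R_0(p)-\varepsilon)\rfloor$, and let $b=\lfloor1/\varepsilon\rfloor+1$. The probability that some ball contains the images of $b$ linearly independent vectors is at most $q^{n+kb-nR_0(p)b}<1$. For some map, the preimage of every ball therefore spans a space of dimension at most $1/\varepsilon$. In particular the kernel has dimension at most $1/\varepsilon$, and the image is the desired code.
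\end{proof}

\subsection{Sphere-Packing and Elias-Type Bounds}
Let $R_{\textnormal{ball}}(\delta,p)$ be the largest asymptotic rate of codes of relative distance $\delta$ that lie in a ball of relative radius $p$, with no locality constraint. By the Johnson Bound~\cite{HP}, it vanishes when $p$ is smaller than
\[
J_q(\delta)=\frac{q-1}q\Big(1-\sqrt{1-\frac{q\delta}{q-1}}\Big).
\]
Theorem~\ref{thm:ball} and the continuity of $R_0$ immediately give the following.

\begin{corollary}\label{cor:rate}
Consider a sequence of linearly recoverable codes with asymptotic rate $R$ and asymptotic relative distance $\delta\in(0,1-1/q)$. For every admissible $p$ we have
\[
R\le R_0(p)+R_{\textnormal{ball}}(\delta,p).
\]
In particular $R\le R_0(\min\{J_q(\delta),p_q(r)\})$, and $R\le R_0(\delta/2)$ if $\delta\le2p_q(r)$.
\end{corollary}

For disjoint groups, and with no restriction on the radius, the first bound is~\cite[Theorem~2]{Roth}, where it is stated with spheres in place of balls. The last bound is~\cite[Theorem~9]{Roth}. For binary codes, Corollary~\ref{cor:rate} gives the full Elias-type bound $R\le R_0(J_2(\delta))$ whenever $\delta\le r^2/(2(r+1)^2)$.

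As an example, let $q=2$, $r=3$ and $\delta=0.1$. According to~\cite[Table~I]{Roth}, the bound of~\cite{CM} combined with~\cite{MRRW} gives $0.5809$, while the sphere-packing bound for disjoint groups gives $0.5681$. The smaller value now applies to all linear codes with these parameters.

\section{Discussion and Future Work}\label{sec:future}

We have shown that disjoint parity checks are extremal among linear codes with locality for list decoding at every admissible radius. We have also shown that the rate--distance problem reduces exactly to disjoint repair groups above the line $R=\rho(1-\delta)$.

We have not proved either statement for all parameters. Theorem~\ref{thm:duality} and Corollary~\ref{cor:dual} hold at every radius below $1-1/q$. The only obstacle to a full version of Theorem~\ref{thm:ball} lies in Lemma~\ref{lem:growth}, and it comes from checks with a single private coordinate. Some restriction in that lemma is needed: if all checks have weight one, then $B(\ell)$ stops growing exponentially at $\ell=(1-1/q)(n-t)$. Larger radii would thus require an additional idea.

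It also remains to decide whether $R(\delta)=R^{\dis}(\delta)$ at low rates, and whether Theorem~\ref{thm:ball} extends to nonlinear recovery functions.

\end{document}
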